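\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ent}{\mathsf{s}}

\begin{document}

\title{Sharp limits of the integer replica method for the mixed $p$-spin glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica method obtains the free energy of a spin glass from the exponential growth rates of the integer moments of its partition function. This article finds when these rates contain enough information for the Ising mixed $p$-spin model. The temperature and the means $\mu_p\ge0$ of the couplings are fixed, and $\sum_p p(\sigma_p^2+\mu_p)<\infty$. Let the variances be $\sigma_p^2=e^{-\omega(p)}$ for large $p$, with $\omega$ nondecreasing and convex in $\ln p$. Then the rates determine the model if and only if $\sum_p p^{-3/2}\omega(p)=\infty$, so the borderline decay is $e^{-\sqrt p}$. When the sum converges, the rates do not determine the free energy either, except possibly in the paramagnetic phase. Moreover, any two finite mixtures with the same total variance $v=\frac12\beta^2\sum_p\sigma_p^2$ can be given identical rates by adding independent interactions of any prescribed total variance above $\ln(1+e^{-2v})$. This constant is optimal for zero means and $v\ge\ln2$. Consequently, at low temperature all integer moments together improve on the first moment by only an exponentially small amount in the worst case.
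\end{abstract}
\maketitle

\section{Introduction}

A spin glass has random couplings, and its thermodynamics is governed by the average of the logarithm of the partition function $Z$. Sherrington and Kirkpatrick (SK) \cite{SK} approached this average by computing $\E Z^n$ for integer $n$ and continuing the result to $n=0$. De Almeida and Thouless \cite{AT} found that the replica symmetric (RS) continuation is unstable at low temperature, and Parisi \cite{Parisi} replaced it by one with broken replica symmetry. His formula has been proved by other means \cite{Guerra,Talagrand,Panchenko}.

The step from the integers to $n=0$ has been examined several times. Van Hemmen and Palmer \cite{vHP} showed, with an argument of Lieb, that the RS solution of the SK model is exact at every positive integer $n$, and stressed that its extension to real $n$ is not unique. Tanaka \cite{Tanaka} treated the step as a moment problem and gave random variables whose moments do not determine $\E\ln Z$. Ogure and Kabashima \cite{OK} studied the loss of analyticity in $n$ for the random energy model. These results concern the continuation for one model, or general random variables. They leave open whether, within a family of mean field models, some better rule could recover the free energy from the integer moments.

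The mixed $p$-spin model is a natural family in which to ask this. Extending Gardner's analysis of the pure model \cite{Gardner}, Talebi \cite{Talebi} applied the replica method to a Hamiltonian containing every order $p=1,\dots,N$, each with its own mean $\mu_p$ and variance $\sigma_p^2$. He obtained the RS and one-step equations of state and their stability conditions. No decay of $\sigma_p$ is imposed there, and the calculation looks the same for all coefficients.

This article shows that the decay decides how much the integer moments can reveal. Fix the temperature and nonnegative means, assume $\sum_pp(\sigma_p^2+\mu_p)<\infty$, and call two models \emph{twins} if $\lim N^{-1}\ln\E Z^n$ is the same for both at every integer $n\ge1$. For regularly decaying variances, Theorem~\ref{thm:threshold} shows that a model has no twin other than itself exactly when
\begin{equation}
\sum_{p\ \mathrm{large}} p^{-3/2}\ln(1/\sigma_p^2)=\infty .
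\end{equation}
For $\sigma_p^2=\exp(-p^\alpha)$ this means $\alpha\ge1/2$. For $\sigma_p^2=\exp(-\sqrt p/\ln^\gamma p)$, $p$ large, it means $\gamma\le1$. On the other side of the threshold, every non-paramagnetic model has twins with a different free energy. Theorem~\ref{thm:universal} gives the amount of extra disorder that turns arbitrary finite mixtures of equal variance into twins, with a constant that is sharp for zero means and large enough variance. It yields a lower bound on the error of every rule based on the integer growth rates (Corollary~\ref{cor:minimax}). It also yields a paramagnet and a spin glass that are twins (Corollary~\ref{cor:example}). The threshold is the one familiar from the Stieltjes moment problem \cite{Akhiezer,Koosis}, but here it applies to the distribution of the interaction order $p$, and not to that of $Z$.

\section{Model}

The spins are $S\in\{\pm1\}^N$, and
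\begin{equation}
H=-\sum_{p=1}^N\ \sum_{i_1<\dots<i_p}J_{i_1\dots i_p}S_{i_1}\cdots S_{i_p},\qquad Z=\sum_Se^{-\beta H}.
\end{equation}
The couplings are independent Gaussians with mean $\mu_pp!/N^{p-1}$ and variance $\sigma_p^2p!/(2N^{p-1})$, as in the density (3) of \cite{Talebi}. Put
\begin{equation}
\xi(q)=\sum_{p\ge1}a_pq^p,\quad a_p=\tfrac12\beta^2\sigma_p^2,\qquad g(m)=\sum_{p\ge1}\beta\mu_pm^p .
\end{equation}
A \emph{mixture} is a nonzero series $\xi$ with $a_p\ge0$ and $\xi'(1)<\infty$, and $\xi(1)$ is its \emph{variance}. The function $g$ is fixed throughout, with $\mu_p\ge0$ and $g'(1)<\infty$. The two quantities to be compared are
\begin{equation}
F(\xi)=\lim_{N\to\infty}\frac1N\E\ln Z,\qquad \phi_\xi(n)=\lim_{N\to\infty}\frac1N\ln\E Z^n .
\end{equation}
I call $F$ the free energy; it is $-\beta f$ in physical units. Mixtures $\xi,\tilde\xi$ are twins if $\phi_\xi(n)=\phi_{\tilde\xi}(n)$ for all integers $n\ge1$. The model is \emph{paramagnetic} if $a_1=0$ and $F(\xi)=\ln2+\xi(1)/2$.

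The fraction of $p$-tuples with a repeated index is at most $\min(1,p^2/N)$. Hence, uniformly in the configurations, $-\beta H$ has mean $Ng(M)+o(N)$ and covariance $N\xi(R)+o(N)$, where $M$ is the magnetization and $R$ the overlap. By Gaussian interpolation the $o(N)$ terms affect neither limit, and $F$ is Lipschitz for the norm $\|\xi\|=\sum_p|a_p|$. Jensen's inequality gives, for mixtures $\xi$ and $\chi$,
\begin{equation}\label{eq:jensen}
0\le F(\xi+\chi)-F(\xi)\le\chi(1)/2 .
\end{equation}

Write $\xi^*(\lambda)=\max_{0\le q\le1}(\lambda q-\xi(q))$, and define $g^*$ in the same way. By convexity the maximum is attained at $q$ when $\lambda=\xi'(q)$. The binary entropy is $\ent(d)=-d\ln d-(1-d)\ln(1-d)$, and $z$ is a standard Gaussian variable. A nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is \emph{admissible} if
\begin{equation}
\int_1^\infty\omega(x)\,x^{-3/2}\,dx<\infty .
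\end{equation}
An admissible function satisfies $\omega(x)=o(\sqrt x)$.

\section{Analysis}

The plan is as follows. The integer moments probe $\xi$ only at a sequence of overlaps $q_n$ that tends to $1$ exponentially fast. The free energy depends on $\xi$ at other overlaps. The question is therefore whether $\xi$ can be changed away from the $q_n$ while its coefficients stay nonnegative.

\subsection{An integer number of replicas}

For a probability measure $\rho$ on $\{\pm1\}^n$, let $\cS(\rho)$ be its entropy, $q_{\alpha\gamma}=\rho[s_\alpha s_\gamma]$ and $m_\alpha=\rho[s_\alpha]$. Integrating over the couplings and counting the configurations with a given empirical distribution of $(S_i^1,\dots,S_i^n)$ gives
\begin{equation}\label{eq:types}
\phi_\xi(n)=\frac n2\,\xi(1)+\max_\rho\Big\{\cS(\rho)+\sum_{\alpha<\gamma}\xi(q_{\alpha\gamma})+\sum_\alpha g(m_\alpha)\Big\}.
\end{equation}
In particular $\phi_\xi(1)-\xi(1)/2$ depends only on $g$, and $\phi_\xi(n)/n^2\to\xi(1)/2$.

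Call $\rho$ \emph{symmetric} if it is exchangeable with $q_{12}\ge0$ and $m_1\ge0$. Let $\langle\cdot\rangle_{n,\lambda,h}$ be the Gibbs measure with weight $\exp(\lambda\sum_{\alpha<\gamma}s_\alpha s_\gamma+h\sum_\alpha s_\alpha)$, and let $L_n(\lambda,h)$ be the logarithm of its partition function. By Griffiths' inequalities \cite{KS}, correlations in an Ising system with nonnegative couplings and fields are nonnegative and increase with each coupling and field. So this measure is symmetric for $\lambda,h\ge0$. Put
\[
K_n(\lambda,h)=L_n(\lambda,h)-\tbinom n2\xi^*(\lambda)-ng^*(h),\qquad 0\le\lambda\le\xi'(1),\quad0\le h\le g'(1).
\]

\begin{lemma}\label{lem:integer}
For $n\ge2$ the maximum in \eqref{eq:types} is attained at a symmetric measure. Let $\rho_n$ be a symmetric maximizer, with overlap $q_n$ and magnetization $m_n$, and put $\lambda_n=\xi'(q_n)$, $h_n=g'(m_n)$. Then $(\lambda_n,h_n)$ maximizes $K_n$, $\rho_n=\langle\cdot\rangle_{n,\lambda_n,h_n}$, and
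\begin{equation}\label{eq:qn}
\xi(1)-\xi(q_n)\le\frac2n\,\ent\Big(\frac{1-q_n}2\Big),\qquad 0<1-q_n\le2e^{1-n\xi(1)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the maximum in \eqref{eq:types}. Testing with $\langle\cdot\rangle_{n,\lambda,h}$ shows that the maximum over symmetric measures is at least $\max K_n$. It remains to show $A\le\max K_n$, for which I follow Lieb's argument in \cite{vHP}.

We have $\xi(q)\le\xi(|q|)=\lambda|q|-\xi^*(\lambda)$ with $\lambda=\xi'(|q|)$, and likewise for $g$. An Ising partition function does not decrease when its couplings and fields are replaced by their absolute values, as one sees by expanding the exponential. The Gibbs variational principle therefore bounds $A$ by the maximum of
\begin{equation}\label{eq:matrix}
\ln\sum_s\exp\Big(\sum_{\alpha<\gamma}\lambda_{\alpha\gamma}s_\alpha s_\gamma+\sum_\alpha h_\alpha s_\alpha\Big)-\sum_{\alpha<\gamma}\xi^*(\lambda_{\alpha\gamma})-\sum_\alpha g^*(h_\alpha)
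\end{equation}
over $\lambda_{\alpha\gamma}\in[0,\xi'(1)]$ and $h_\alpha\in[0,g'(1)]$.

Impose $\lambda_{\alpha\gamma}\ge\epsilon>0$, take a maximizer, and fix $\alpha\ne\gamma$. Let $B_\alpha,B_\gamma$ be the total fields on these two spins due to $h$ and the remaining spins. The $2\times2$ matrix $(e^{\lambda_{\alpha\gamma}ss'})$ is positive definite, so the partition function is an inner product of $e^{B_\alpha s}$ and $e^{B_\gamma s}$. By the Cauchy--Schwarz inequality, \eqref{eq:matrix} is at most the average of the two values obtained by replacing $B_\gamma$ with $B_\alpha$ or $B_\alpha$ with $B_\gamma$. Maximality forces equality, hence $B_\alpha=B_\gamma$ for all values of the remaining spins. As $\alpha,\gamma$ are arbitrary, all couplings are equal and all fields are equal. Letting $\epsilon\to0$ gives $A\le\max K_n$.

For a symmetric maximizer, the Gibbs variational principle now gives $A\le K_n(\lambda_n,h_n)\le A$. Equality identifies $\rho_n$. This measure has full support, so $q_n<1$.

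Put $d=(1-q_n)/2$. The entropy of $\rho_n$ exceeds that of $s_1$ by at most $(n-1)\ent(d)$, since $s$ is determined by $s_1$ and the products $s_1s_\alpha$. Comparing $\rho_n$ with the law of $(s_1,\dots,s_1)$ proves the first bound in \eqref{eq:qn}. The second follows from $\xi(1)-\xi(q_n)\ge2d\,\xi(1)$ and $\ent(d)\le d\ln(e/d)$.
\end{proof}

For each mixture I fix one such $\rho_n$ for every $n\ge2$. Since \eqref{eq:types} can be restricted to symmetric measures, we obtain a criterion:
\begin{equation}\label{eq:criterion}
\text{if }\tilde\xi\le\xi\text{ on }[0,1]\text{, with equality at }1,q_2,q_3,\dots\text{, then }\tilde\xi\text{ and }\xi\text{ are twins.}
\end{equation}
In that case $\rho_n$ is a maximizer for both mixtures.

\subsection{The quenched free energy}

Let $\cP(\xi,h)$ be the free energy when $g(m)$ is replaced by $hm$. Then
\begin{equation}\label{eq:bias}
F(\xi)=\max_{0\le h\le g'(1)}\{\cP(\xi,h)-g^*(h)\}.
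\end{equation}
The argument is that of Chen \cite{Chen} for quadratic $g$. For the upper bound, split $Z$ according to the $N+1$ values of $M$. Use $g(M)\le h|M|-g^*(h)$ with $h=g'(|M|)$, Gaussian concentration, and the invariance in law of the centered Hamiltonian under $S\to-S$. For the lower bound, restrict to $M\ge0$, where $g(M)\ge hM-g^*(h)$. By the same invariance and concentration, this restriction does not change $\cP(\xi,h)$ for $h\ge0$.

To state the Parisi formula, take a probability measure $\nu=\sum_{j=1}^ky_j\delta_{\lambda^{(j)}}$ with $0=\lambda^{(0)}\le\lambda^{(1)}\le\dots\le\lambda^{(k)}$. Put $x_j=y_1+\dots+y_j$, $x_0=0$ and $D_j=\lambda^{(j)}-\lambda^{(j-1)}$. Define
\[
Y_k(t)=\ln2\cosh t,\qquad Y_{j-1}(t)=\frac1{x_{j-1}}\ln\E\exp\big(x_{j-1}Y_j(t+\sqrt{D_j}\,z)\big),\qquad\Psi_h(\nu)=Y_0(h)-\frac{\lambda^{(k)}}2,
\]
with a plain expectation for $j=1$. Merging equal atoms does not change $\Psi_h$. For polynomial $\xi$, with the $p=1$ term acting as a Gaussian field, the Parisi formula \cite{Talagrand,Panchenko} reads
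\begin{equation}\label{eq:parisi}
\cP(\xi,h)=\frac{\xi(1)}2+\inf_\nu\Big\{\Psi_h(\nu)+\frac12\int\xi^*\,d\nu\Big\}.
\end{equation}
Here $\nu$ has finite support in $[\xi'(0),\xi'(1)]$. It is the image under $\xi'$ of the usual order parameter; this way of writing the formula appears in \cite{Mourrat}.

Let $X_0=h$. Given $X_{j-1}=t$, let $X_j$ have density proportional to $\exp(-(r-t)^2/2D_j+x_{j-1}Y_j(r))$. Differentiating the recursion gives the standard identity
\begin{equation}\label{eq:derivative}
\frac{\partial\Psi_h}{\partial\lambda^{(j)}}=-\frac{y_j}2\,\E\,Y_j'(X_j)^2\in\Big[-\frac{y_j}2,0\Big].
\end{equation}
Thus $\Psi_h$ is Lipschitz for the Wasserstein distance $W_1$. Also, $\xi^*$ vanishes on $[0,\xi'(0)]$ and has slope $1$ beyond $\xi'(1)$. So by \eqref{eq:derivative}, allowing all finitely supported $\nu$ on $[0,\infty)$ does not change the infimum. In that form both sides of \eqref{eq:parisi} are continuous in $\|\xi\|$, so the formula holds for every mixture.

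For $X=h+\sqrt\lambda\,z$, define $\Gamma(\lambda,h)=\E[\cosh X\tanh^2X]/\E\cosh X$.

\begin{lemma}\label{lem:compare}
For $h\ge0$, the function $\cP(\xi,h)-\ln\cosh h$ is nonincreasing, and $\E\,Y_j'(X_j)^2\le\Gamma(\lambda^{(j)},h)$.
\end{lemma}

\begin{proof}
Each $Y_j$ is even, and steps with $D_j=0$ can be ignored. Given $|X_{j-1}|=t$, the density of $|X_j|$ at $r>0$ is proportional to
\[
e^{-r^2/2D_j}\cosh(tr/D_j)\,e^{x_{j-1}Y_j(r)} .
\]
Let $X^+$ be the chain defined with $\cosh r$ in place of $e^{x_{j-1}Y_j(r)}$. Suppose that $0\le Y_j'\le\tanh$ on $[0,\infty)$, which is true for $j=k$. If $t^+\ge t$, the density of $|X_j^+|$ started from $t^+$, divided by that of $|X_j|$ started from $t$, is nondecreasing in $r$. So the first variable stochastically dominates the second. Starting both from $t\ge0$,
\[
0\le Y_{j-1}'(t)=\E\big[Y_j'(|X_j|)\tanh(t|X_j|/D_j)\big]\le\E\big[\tanh|X_j^+|\tanh(t|X^+_j|/D_j)\big]=\E\tanh X_j^+=\tanh t .
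\]
By induction this bound holds for all $j$. For $Y_0$ it gives the first claim, through \eqref{eq:parisi}. Starting both chains from $h$ and iterating the domination gives $\E Y_j'(X_j)^2\le\E\tanh^2X_j^+$. The law of $X_j^+$ is that of $h+\sqrt{\lambda^{(j)}}z$ tilted by $\cosh$, which proves the second claim.
\end{proof}

The next lemma shows that the overlaps selected by integer replicas violate this bound.

\begin{lemma}\label{lem:separate}
Let $h_0$ be the smallest maximizer in \eqref{eq:bias}. If $n\ge2$ and $q_n>0$, then $q_n>\Gamma(\xi'(q_n),h_0)$.
\end{lemma}

\begin{proof}
Griffiths' inequality gives $n^{-1}\partial_hL_n=\langle s_1\rangle_{n,\lambda,h}\ge\tanh h$. By Lemma~\ref{lem:compare}, $L_n(\lambda_n,h)/n-\cP(\xi,h)$ is therefore nondecreasing in $h\ge0$. If $h_n<h_0$, then $\cP-g^*$ is strictly larger at $h_0$ than at $h_n$, and hence so is $K_n(\lambda_n,\cdot)$. This contradicts Lemma~\ref{lem:integer}, so $h_n\ge h_0$. With $X=h_0+\sqrt{\lambda_n}\,z$, Griffiths' inequality now gives
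\[
q_n\ge\langle s_1s_2\rangle_{2,\lambda_n,h_0}=\frac{\E[\cosh^2X\tanh^2X]}{\E\cosh^2X}>\Gamma(\lambda_n,h_0).
\]
The last step holds because $\lambda_n>0$, and $\cosh X$ and $\tanh^2X$ are both strictly increasing in $|X|$.
\end{proof}

\subsection{Power series with prescribed zeros}

The perturbations of $\xi$ come from the following construction. Its first step is Ingham's construction of a compactly supported measure with a rapidly decaying Fourier transform \cite{Ingham}.

\begin{lemma}\label{lem:flat}
Let $\omega$ be admissible, and put $e_p=(1+p)^{-3}e^{-\omega(2p)}$. There is a function $\Lambda:(0,\infty)\to(0,1)$, tending to $1$ at infinity, with the following properties. Take $b\ge1$ and numbers $\epsilon_j\in(0,1]$ with $B=\sum_j\sqrt{\epsilon_j}\le B_0<\infty$. For $0\le q<1$, set
\[
W^0(q)=\Lambda(b(1-q)),\qquad W(q)=W^0(q)\prod_j\Big(1-\frac{\epsilon_j}{1-q}\Big).
\]
Then $W^0$ and $W$ are power series in $q$, and:
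\begin{enumerate}
\item[(i)] their coefficients satisfy $|W_p^0|\le Ce_p$ and $|W_p-W_p^0|\le CB^2e_p$, where $C$ depends only on $\omega,b,B_0$;
\item[(ii)] $W(1)=W'(1)=0$;
\item[(iii)] $\|(1-q)(W^0-1)\|\to0$ as $b\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\omega_1(x)=\omega(x)+x^{2/5}$. For each integer $k\ge1$, choose $r_k\ge k$ with $\int_{r_k}^\infty\omega_1(kx)x^{-3/2}dx\le2^{-k}$. Then $\Omega(x)=\sum_{k:\,r_k\le x}\omega_1(kx)$ is admissible. Hence the integers $N_j=\lceil\Omega(4^{j+1})\rceil$, $j\ge0$, satisfy $\sum_j2^{-j}N_j<\infty$.

Let $T$ be $1$ plus a sum of independent variables, of which $N_j$ are uniform on $[0,2e\,2^{-j}]$ for each $j$. Then $T\ge1$ is bounded. For $4^j\le x<4^{j+1}$, each variable of the $j$th group has characteristic function of modulus at most $1/e$ at $\sqrt x$. So $|\E e^{iT\sqrt x}|\le e^{-\Omega(x)}$ for $x\ge1$. The function
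\[
f(x)=-\frac{\E\sin(T\sqrt x)}{\pi x}
\]
is therefore integrable on $(0,\infty)$, and
\begin{equation}\label{eq:fdecay}
|f(x)|\le\exp\big(-\omega(kx)-x^{2/5}\big)\qquad(x\ge r_k).
\end{equation}

The identity $\int_0^\infty e^{-uy^2}y^{-1}\sin(ty)\,dy=\frac\pi2\operatorname{erf}(t/2\sqrt u)$ gives
\[
\Lambda(u):=1+\int_0^\infty f(x)e^{-ux}dx=\E\operatorname{erfc}\Big(\frac T{2\sqrt u}\Big)\in(0,e^{-1/4u}].
\]
Thus $\Lambda$ vanishes to infinite order at $0$, so all moments of the signed measure $\zeta=\delta_0+f\,dx$ vanish. It follows that, for $l\ge1$, $u^{-l}\Lambda(u)$ is the Laplace transform of
\[
f_l(x)=\int_{[0,x]}\frac{(x-y)^{l-1}}{(l-1)!}\,\zeta(dy)=-\int_x^\infty\frac{(x-y)^{l-1}}{(l-1)!}f(y)\,dy .
\]

Expand $\prod_j(1-b\epsilon_j/u)=\sum_{l\ge0}c_lu^{-l}$. The $l$th elementary symmetric function of the $\sqrt{\epsilon_j}$ is at most $B^l/l!$, so $|c_l|\le(bB^2)^l/(l!)^2$. Consequently $\Lambda(u)\prod_j(1-b\epsilon_j/u)$ is $1$ plus the Laplace transform of $\tilde f=f+\sum_{l\ge1}c_lf_l$. Using $\sum_lt^l/(l!)^3\le\exp(3t^{1/3})$, we get
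\[
|\tilde f(x)-f(x)|\le bB^2\int_x^\infty\exp\big(3(bB_0^2y)^{1/3}\big)|f(y)|\,dy .
\]
Fix an integer $k\ge4b$. By \eqref{eq:fdecay}, both $|f(x)|$ and the last integral are integrable in $x$, and both are at most $C\exp(-\omega(kx)-x^{1/3})$ for $x\ge r_k$.

Now put $u=b(1-q)$ and $\pi_p(y)=e^{-y}y^p/p!$, so that $e^{-ux}=\sum_p\pi_p(bx)q^p$. Then
\[
W^0_p=\mathbf 1_{p=0}+\int_0^\infty f(x)\pi_p(bx)\,dx,\qquad W_p-W_p^0=\int_0^\infty(\tilde f-f)(x)\pi_p(bx)\,dx .
\]
For $x\le p/2b$ we have $\pi_p(bx)\le(\sqrt e/2)^p=O(e_p)$. For $x\ge p/2b$ we have $\omega(kx)\ge\omega(2p)$, and $\int\pi_p(bx)\,dx\le1$. This proves (i).

By (i), $W$ is continuously differentiable on $[0,1]$. Property (ii) then follows from
\[
|W(q)|\le\exp\Big(-\frac1{4b(1-q)}+\frac{2B}{\sqrt{1-q}}\Big).
\]
Finally, $\pi_p(y)$ is unimodal in $p$, so the norm in (iii) is at most $2\int|f(x)|\max_p\pi_p(bx)\,dx$. This tends to $0$ by dominated convergence.
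\end{proof}

Below, the list $(\epsilon_j)$ consists of the numbers $1-q_n$, $n\ge2$, each repeated four times. Then $B<\infty$ by \eqref{eq:qn}. Moreover $W\ge0$ on $[0,1]$, and its zeros there are exactly $1,q_2,q_3,\dots$.

\subsection{The threshold}

\begin{theorem}\label{thm:threshold}
Let $\xi$ be a mixture and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing.
\begin{enumerate}
\item[(a)] Suppose that $\omega$ is not admissible, $\omega(e^t)$ is convex for large $t$, and $a_p=O(e^{-\omega(p)})$. If a mixture $\tilde\xi$ satisfies $\phi_{\tilde\xi}(n)=\phi_\xi(n)$ for infinitely many integers $n$, then $\tilde\xi=\xi$.
\item[(b)] Suppose that $\omega$ is admissible and $a_p\ge e^{-\omega(p)}$ for large $p$. For every $p_0$ and $\eta\in(0,1)$ there is a nonzero series $\delta(q)=\sum_{p\ge p_0}\delta_pq^p$, with $|\delta_p|\le\eta a_p$, such that $\xi+t\delta$ is a twin of $\xi$ for all $t\in(0,1]$. Unless $\xi$ is paramagnetic, $F(\xi+t\delta)>F(\xi)$ for all these $t$.
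\end{enumerate}
\end{theorem}

Part (a) includes all finite mixtures and puts no further decay condition on $\tilde\xi$. Some exception is needed in (b). For $g=0$, the relation $\phi_\xi(2)=2\phi_\xi(1)$ forces $F(\xi)=\phi_\xi(1)$ by the second moment method.

\begin{proof}[Proof of (a)]
Put $\delta=\tilde\xi-\xi$. Since $\phi_\xi(n)/n^2\to\xi(1)/2$, we have $\delta(1)=0$. Let $n\ge2$ be an integer at which the rates agree, and let $q_n,\tilde q_n$ be the overlaps of the two models. Testing each variational problem with the maximizer of the other gives $\delta(q_n)\le0\le\delta(\tilde q_n)$. By \eqref{eq:qn}, $\delta$ therefore has a zero in $[1-2e^{1-n\xi(1)},1)$.

So zeros of $\delta$ accumulate at $1$ from the left. By Rolle's theorem the same holds for every derivative of $\delta$. The derivatives of $\xi$ and $\tilde\xi$ are nondecreasing on $[0,1)$, hence they have the same limits at $1$. Thus $(\tilde a_p)$ and $(a_p)$, as measures on the integers, have the same moments $M_k=\sum_pp^ka_p$. By Carleman's theorem \cite{Akhiezer}, a finite measure on $[0,\infty)$ is determined among such measures by its moments if they are finite and $\sum_kM_k^{-1/2k}=\infty$.

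It remains to check this condition, which is a classical computation. Let $\psi(t)=\omega(e^t)$ be convex on $[t_0,\infty)$. Since $\int^\infty\psi(t)e^{-t/2}dt=\infty$, its right derivative $\psi'$ tends to infinity, and $\psi(t)\ge2t-C$. The function $kt-\psi(t)$ is largest on $[t_0,\infty)$ at $t_k=\inf\{t\ge t_0:\psi'(t)\ge k\}$. Writing $p^k=p^{-2}p^{k+2}$ gives $M_k\le C\exp(kt_{k+2})$, with $C$ independent of $k$. Finally,
\[
\sum_{k\ge1}e^{-t_k/2}=\frac12\int_{t_0}^\infty\#\{k:t_k\le t\}\,e^{-t/2}dt\ge\frac12\int_{t_0}^\infty(\psi'(t)-1)e^{-t/2}dt=\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Increase $p_0$ so that $p_0\ge2$ and $a_p\ge e^{-\omega(p)}$ for $p\ge p_0$. Take $W$ from Lemma~\ref{lem:flat} with $b=1$ and the overlaps $q_n$ of $\xi$. Set $\delta(q)=-c\,q^{p_0}W(q)$. Since $2(p-p_0)\ge p$ for large $p$, a small $c>0$ ensures $|\delta_p|\le\eta a_p$. By \eqref{eq:criterion}, $\tilde\xi=\xi+t\delta$ is a twin of $\xi$.

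Let $h_0$ be as in Lemma~\ref{lem:separate}. Since $\tilde\xi^*\ge\xi^*$, we have $\cP(\tilde\xi,h_0)\ge\cP(\xi,h_0)$. If the inequality is strict, \eqref{eq:bias} gives $F(\tilde\xi)>F(\xi)$. Suppose then that equality holds. I show that $\xi$ is paramagnetic.

Both mixtures are strictly convex on $[0,1]$. Their derivatives have the same range $I=[a_1,\xi'(1)]$, because $\delta'(0)=\delta'(1)=0$. Let $q(\lambda)$ and $\tilde q(\lambda)$ be the inverses of $\xi'$ and $\tilde\xi'$ on $I$. They are the derivatives of $\xi^*$ and $\tilde\xi^*$.

In \eqref{eq:parisi} for $\tilde\xi$, fix the weights, minimize over the ordered positions of the atoms in $I$, and merge equal atoms. Any atom $\lambda>a_1$ can be moved to the left. Hence $\tilde q(\lambda)\le\Gamma(\lambda,h_0)$, by \eqref{eq:derivative} and Lemma~\ref{lem:compare}. The infimum can thus be restricted to measures on the compact set
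\[
I_0=\{\lambda\in I:\ \tilde q(\lambda)\le\Gamma(\lambda,h_0)\}.
\]

The continuous function $G=\tilde\xi^*-\xi^*$ satisfies $G(\lambda)\ge-t\delta(q(\lambda))\ge0$. If $G(\lambda)=0$, then $q(\lambda)$ is a zero of $\delta$. It then also attains the maximum defining $\tilde\xi^*(\lambda)$, so
\[
\tilde q(\lambda)=q(\lambda)\in\{0,1,q_2,q_3,\dots\}.
\]
For $\lambda\in I_0$ the value $1$ is excluded because $\Gamma<1$, and the positive $q_n$ are excluded by Lemma~\ref{lem:separate}. So $G$ vanishes on $I_0$ only at $a_1$.

Take a minimizing sequence $\nu_i$ for $\tilde\xi$ supported on $I_0$. Equality of the two infima implies $\int G\,d\nu_i\to0$, so $\nu_i\to\delta_{a_1}$. By continuity, $\delta_{a_1}$ is a minimizer for $\xi$. Moving this atom to the right changes the functional at the rate $-\frac12\E\tanh^2(h_0+\sqrt{a_1}z)$. This rate must be nonnegative, so $h_0=a_1=0$. Then \eqref{eq:bias} and \eqref{eq:parisi} give $F(\xi)=\ln2+\xi(1)/2$.
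\end{proof}

\subsection{Twins of arbitrary models}

Theorem~\ref{thm:threshold} produces twins close to a given model. The next result shows how far apart twins can be. It uses a term of very high order that acts only near $q=1$, a device also used in \cite{MS,AL} to produce phase transitions.

\begin{theorem}\label{thm:universal}
Let $\xi_1,\dots,\xi_r$ be polynomial mixtures with the same variance $v$. Let $\omega$ be admissible, and let
\[
\kappa>\ell:=\ln(1+e^{-2v}).
\]
Then there are mixtures $\chi_1,\dots,\chi_r$ of variance $\kappa$, with no $p=1$ term and with coefficients $O(e^{-\omega(p)})$, such that the mixtures $\xi_i+\chi_i$ are all twins.

If $g=0$, $v\ge\ln2$ and $0<\kappa<\ell$, there are two polynomial mixtures of variance $v$ that cannot be made twins by adding mixtures of variance $\kappa$.
\end{theorem}

\begin{proof}
The polynomial $Q_i(q)=vq-\xi_i(q)$ is nonnegative on $[0,1]$ and divisible by $q(1-q)$. With the notation of Lemma~\ref{lem:flat} and $B\le1/2$, put
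\[
E_i=Q_i\Big(\frac W{W(0)}-1\Big),\qquad E_i^0=Q_i\Big(\frac{W^0}{W^0(0)}-1\Big).
\]
Here $W(0)\ge(1-B^2)\Lambda(b)>0$. These series have no constant or linear term, and they vanish at $q=1$.

By (iii) and $\Lambda(b)\to1$, we can fix $b$ so that $\sum_i\|E_i^0\|<(\kappa-\ell)/2$. By (i), the $p$th coefficient of $E_i-E_i^0$ is at most $CB^2(1+p)^{-3}e^{-\omega(p)}$ in absolute value, with $C$ independent of the zeros. Define $\tau(q)=\sum_{p\ge2}\tau_pq^p$ by
\[
\tau_p=\sum_i|E^0_{i,p}|+CB_1^2(1+p)^{-3}e^{-\omega(p)},
\]
with $B_1\in(0,1/2]$ so small that $\theta:=\kappa-\tau(1)>\ell$. For \emph{every} list of zeros with $B\le B_1$, the series $\tau-E_i$ has nonnegative coefficients of order $(1+p)^{-3}e^{-\omega(p)}$.

For an integer $P\ge2$ consider the mixture
\[
\xi^+(q)=vq+\theta q^P+\tau(q),
\]
with overlaps $q_n$. Put $d=(1-q_n)/2$. Since $\max_d(\ent(d)-2vd)=\ell$, the first bound in \eqref{eq:qn} gives
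\[
2vd+\theta(1-q_n^P)\le\ent(d)\le2vd+\ell .
\]
Hence $q_n^P\ge1-\ell/\theta>0$, and $1-q_n=O(1/P)$ uniformly in $n$. Also $1-q_n\le2e^{1-nv}$. Therefore $B=4\sum_n\sqrt{1-q_n}$ tends to $0$ as $P\to\infty$. Fix $P$ with $B\le B_1$, and take $W$ with these zeros.

Set $\chi_i=\theta q^P+\tau-E_i$. This is a mixture of variance $\kappa$ with the stated properties, and
\[
\xi_i+\chi_i=\xi^+-Q_i\,\frac W{W(0)} .
\]
By \eqref{eq:criterion}, each $\xi_i+\chi_i$ is a twin of $\xi^+$.

For the last statement, let $g=0$. Lemma~\ref{lem:integer} gives
\[
\phi_\xi(2)=\xi(1)+\ln2+\max_{0\le q\le1}\big\{\xi(q)+\ent((1-q)/2)\big\}.
\]
For $\xi=vq+\chi_1$ the maximum is at least $v+\ell$. For $\xi=vq^P+\chi_2$ it is at most $\kappa+\max(v,\ln2)+o(1)$ as $P\to\infty$, uniformly in $\chi_2$. If $v\ge\ln2$ and $\kappa<\ell$, the two values differ for large $P$.
\end{proof}

Let $\Delta(V)$ be the difference between the supremum and the infimum of $F$ over mixtures of variance $V$. The first moment determines $V$, so it determines $F$ with error at most $\Delta(V)/2$. At low temperature the other moments add almost nothing to this guarantee.

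\begin{corollary}\label{cor:minimax}
Let $v>0$ and $V=v+e^{-2v}$. Every real function $\mathcal R$ of the sequence $\phi_\xi=(\phi_\xi(n))_{n\ge1}$ satisfies
\[
\sup_{\xi(1)=V}|\mathcal R(\phi_\xi)-F(\xi)|\ge\tfrac12\Delta(V)-\tfrac12e^{-2v}.
\]
\end{corollary}

\begin{proof}
Take $\kappa=e^{-2v}>\ell$. Rescaling mixtures by $v/V$ and using \eqref{eq:jensen} gives $\Delta(v)\ge\Delta(V)-\kappa/2$. Polynomial mixtures are dense, so two of them, of variance $v$, have free energies whose difference is arbitrarily close to $\Delta(v)$. Theorem~\ref{thm:universal} turns them into twins of variance $V$. By \eqref{eq:jensen} this reduces the difference by at most $\kappa/2$. The rule $\mathcal R$ assigns the same value to both twins.
\end{proof}

For $g=0$ and $V\ge2\ln2$ the quantity $\Delta(V)$ is explicit. Since $\xi(q)\le Vq$, Eq.~\eqref{eq:parisi} shows that $F$ is smallest for the random field $\xi=Vq$. The supremum is the value $\sqrt{2V\ln2}$ of the random energy model, which is the first moment bound and is approached by $\xi=Vq^P$ as $P\to\infty$ \cite{Derrida,TalagrandP}. Thus
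\[
\Delta(V)=\sqrt{2V\ln2}-\E\ln2\cosh(\sqrt V z)\sim\big(\sqrt{2\ln2}-\sqrt{2/\pi}\big)\sqrt V\qquad(V\to\infty).
\]

\subsection{The stability condition}

In the present notation, the RS stability condition, Eq.~(22) of \cite{Talebi}, is
\begin{equation}\label{eq:AT}
\xi''(q)\,\E\cosh^{-4}\big(g'(m)+\sqrt{\xi'(q)}\,z\big)<1 .
\end{equation}
It comes from continuing the Hessian of the replicated action to $n=0$. That action depends on $\xi$ only through $n\xi(1)/2+\sum_{\alpha<\gamma}\xi(q_{\alpha\gamma})$. In both constructions above, the twins share the saddle point $\rho_n$, and their difference vanishes to fourth order at $q_n$. So their Hessians at this saddle point coincide for every integer $n\ge2$. Their stability at $n=0$ can nevertheless differ.

\begin{corollary}\label{cor:example}
Let $g=0$ and let $\omega$ be admissible. There are twins of variance $1$, with $a_1=0$ and $a_p=O(e^{-\omega(p)})$, with the following properties. For the first, the solution $q=m=0$ satisfies \eqref{eq:AT} and is exact, so $F=\ln2+1/2$. For the second, this solution violates \eqref{eq:AT}, and $F<\ln2+1/2$.
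\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} to $\xi_1=\frac34q^4$ and $\xi_2=\frac34q^2$, with $\kappa=\frac14>e^{-3/2}$. The second derivative at $0$ is at most $1/2$ for the first twin and at least $3/2$ for the second. This settles \eqref{eq:AT}.

The mixture $\xi_2$ is the SK model below its critical temperature, so $F(\xi_2)<\ln2+3/8$ \cite{Toninelli}. By \eqref{eq:jensen}, the second twin has $F<\ln2+1/2$.

For the first twin $\xi$, put $y=q^2$, so that $\xi(q)\le(3y^2+y)/4$. For $q\in[0,1]$,
\begin{equation}\label{eq:second}
\frac{\xi(q)}{1+\xi(q)}\le\frac y2+\frac{y(3y-2)(1-y)}{2(4+y+3y^2)}\le\frac y2+\frac{y^2}{12}\le\ln2-\ent\Big(\frac{1-q}2\Big).
\end{equation}
The middle step uses that $(3y-2)(1-y)$ is nonpositive for $y\le2/3$ and is always at most $1/12$.

Now use the standard truncated second moment argument. Let $\mathcal N$ count the configurations with $-\beta H\ge N$, so that $\E\mathcal N=2^Ne^{-N/2+o(N)}$. A Gaussian tail bound for the sum of two energies shows that two configurations of overlap $R$ are both counted with probability at most $\exp(-N/(1+\xi(|R|))+o(N))$. Hence \eqref{eq:second} gives $\E\mathcal N^2\le e^{o(N)}(\E\mathcal N)^2$. By the Paley--Zygmund inequality, $Z\ge e^N\E\mathcal N/2$ with probability $e^{-o(N)}$. Gaussian concentration then gives $F\ge\ln2+1/2$, and Jensen's inequality gives the reverse bound.
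\end{proof}

\section{Conclusion}

For regularly decaying variances, the growth rates of the integer moments determine the mixed $p$-spin model exactly when $\sum_pp^{-3/2}\ln(1/\sigma_p^2)$ diverges. Past this threshold they determine neither the free energy outside the paramagnetic phase nor, in general, the stability of the RS solution. This does not contradict the equations of \cite{Talebi} or the Parisi formula, which use the whole function $\xi$. It shows that, for slowly decaying variances, no choice of continuation can derive the free energy from the values $\phi_\xi(n)$ alone.

The results concern exponential growth rates at one temperature, with known means. I do not claim that twins have equal moments at finite $N$. It remains open whether the same threshold holds when the means are also unknown, and what replaces it for irregular variances not covered by either part of Theorem~\ref{thm:threshold}.

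\end{document}
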